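# When Does Fast Probabilistic Inference Imply Definability in Monadic Second Order Logic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodlaender showed that the probability of a property written in counting monadic second order logic (CMSOL) can be computed in linear time on probabilistic networks whose moral graph has bounded treewidth. This paper proves converses. We apply an arbitrary graph property $P$ to the subgraph induced by the true visible variables of a network that may also have hidden variables, and count the arithmetic operations needed to compute its probability exactly. Linearly many operations suffice for every bound on the moral pathwidth if and only if $P$ is CMSOL-definable for every bound on the pathwidth. For treewidth this equivalence fails, but a dichotomy holds when the network is fixed up to $m$ unknown probabilities. If $P$ is definable for every bound on the treewidth, then $O(m)$ operations suffice. Otherwise some networks of bounded moral treewidth, of unrestricted size, need $2^{m-1}$. For networks that generate words, every non-regular language needs $\Omega(n\log n)$ operations for infinitely many network sizes $n$. No complexity assumptions are used.

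## 1 Introduction

This paper concerns a theorem of Bodlaender [7], which joins the inference algorithm of Lauritzen and Spiegelhalter [17] to Courcelle's theorem [12]: on networks of bounded moral treewidth, the probability of a fixed CMSOL property can be found with a linear number of arithmetic operations. We ask whether the logic is necessary. If the probability of a property can always be computed this fast, by whatever method, must the property be definable?

A property that looks only at the structure of the network costs no arithmetic at all, so the question needs a restriction. We take it from examples in [7], such as connectivity and parity: the property is one of the subgraph induced by the true variables. We also allow hidden variables, which take part in the distribution but not in this subgraph.

In this setting, linear time inference on networks of bounded moral pathwidth characterizes CMSOL (Theorem 4). On networks of bounded moral treewidth, CMSOL is characterized by the cost in terms of the number $m$ of unknown probabilities, which in the worst case is either $O(m)$ or $\Theta(2^m)$ (Theorem 5). Nothing is assumed about the property, not even decidability, and the lower bounds hold for unrestricted arithmetic circuits.

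Earlier work on the limits of such theorems keeps the logic and shows that a bound on the width is needed, under complexity assumptions; see Kreutzer and Tazari [16] and Amarilli, Bourhis and Senellart [1]. Particular queries outside the logic have been studied on probabilistic words [2] and on probabilistic graphs of bounded treewidth [3]. The closest lower bound is that of Baur and Strassen [6] for elementary symmetric polynomials, which corresponds to one query: is a prescribed number of independent variables true? Regularity is also known to follow from small resources in models that restrict the flow of information, such as one-tape machines with time $o(n\log n)$ (see [15]) and protocols with a constant number of messages [8]. We know of no earlier result that derives definability from small unrestricted circuits.

A large number of automaton states does not in itself make a probability expensive. The event that two strings of $n$ independent bits agree needs $2^n$ states, and its probability takes $O(n)$ operations. Thus a hard network has to be built from the failure of definability alone. Ours makes $m$ choices between a short and a long piece of graph. We show that the resulting polynomials have no common zero, even at complex or infinite values of the probabilities, and that this forces an algebraic degree of $m!$.

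Section 2 collects definitions and tools, and Section 3 proves the two characterizations. Section 4 shows that the first one does not extend to treewidth, and proves an $n\log n$ gap for words. Section 5 concludes.

## 2 Preliminaries

### 2.1 Probabilistic networks and templates

A *probabilistic network* is a directed acyclic graph on Boolean variables, with a conditional probability table for each variable given its parents. The probability of an assignment is the product of the corresponding table entries. The *moral graph* is the undirected graph in which each variable and its parents are made into a clique. Its pathwidth and treewidth are the *moral pathwidth* and *moral treewidth* of the network.

Each variable is labeled *visible* or *hidden*. The *true subgraph* of an assignment has the true visible variables as vertices, two of them being adjacent if an arc joins them. A *graph property* $P$ is a class of finite simple undirected graphs that is closed under isomorphism. We write $\Pr(P)$ for the probability that the true subgraph is in $P$.

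A *template* is a network in which $m$ variables without parents are true with unknown probabilities $p_1,\dots,p_m$, and all other table entries are fixed rational numbers. Then $\Pr(P)$ is a multilinear polynomial in the unknowns, the *polynomial of the template* (compare [13]).

**Computational model** The *cost* of a rational function $F$ is the least number of operations $+,-,\times,/$ in a straight-line program that computes $F$ from its variables and arbitrary complex constants. The *nonscalar cost* $L(F)$ is defined in the same way, except that linear combinations are free. The cost of a template is the cost of its polynomial. Logarithms have base 2.

As in [7], an operation on probabilities takes unit time. Algorithms are exact, and access probabilities only through arithmetic and comparisons. If an algorithm takes at most $T$ steps on all instances of a template, then the template has cost at most $T$. Indeed, one of its finitely many computation paths is followed on a Zariski dense set of inputs, and that path computes the polynomial.

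### 2.2 Monadic second order logic

CMSOL has quantifiers over vertices, edges and sets of these, tests for incidence and labels, and tests for the size of a set modulo a constant. A property is *definable on* a class of graphs if some CMSOL sentence agrees with it on that class. Relativizing a sentence to the true visible variables gives the following case of Bodlaender's result.

**Theorem 1.** [7] *If $P$ is definable on the graphs of pathwidth (treewidth) at most $k$, then $\Pr(P)$ can be computed in linear time on networks of moral pathwidth (treewidth) at most $k$.*

A *$t$-terminal graph* is a graph with a list of $t$ distinct vertices. We obtain $G\oplus K$ from the disjoint union of two such graphs by identifying corresponding terminals and dropping duplicate edges. Call $G$ and $G'$ *equivalent for $P$* if $G\oplus K\in P\Leftrightarrow G'\oplus K\in P$ for all $K$. The property is *recognizable* if there are finitely many equivalence classes for each $t$.

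**Theorem 2.** *Every CMSOL-definable property is recognizable* [12]. *Every recognizable property whose members have bounded treewidth is CMSOL-definable* [9, Theorem 2.10].

### 2.3 Terminal graphs and steps

Fix $P$, a number $s\ge1$, and either the *tree mode* or the *path mode*. Let $\mathcal G$ be the class of $s$-terminal graphs that have a rooted tree decomposition with bags of size at most $s$, whose root bag is the set of terminals. In the path mode, the tree must be a path rooted at an end. Let $\mathcal K$ consist of the members of $\mathcal G$ without edges between terminals. We write $|G|$ for the number of vertices, and $[s]=\{1,\dots,s\}$.

The following *basic steps* map $\mathcal G$ to itself.

- $\mathrm{New}(a,I)$, for $a\in[s]$ and $I\subseteq[s]\setminus\{a\}$, adds a vertex adjacent to the terminals with numbers in $I$. This vertex becomes terminal $a$, and the former terminal $a$ becomes a non-terminal.
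- $\mathrm{Join}(K)$, for $K\in\mathcal K$, maps $G$ to $G\oplus K$. It is available only in the tree mode.

A *step* $C$ is a finite sequence of basic steps, and $GC$ is the result of applying it to $G$. The *type* of $C$ is the set of those $a$ for which it contains some $\mathrm{New}(a,I)$. Every edge added by a step has an endpoint added by that step.

The *row* of $G\in\mathcal G$ is the function $[G]:\mathcal K\to\{0,1\}$ with $[G](K)=1$ if and only if $G\oplus K\in P$. Let $M$ be the complex vector space spanned by the rows. This is a bounded width version of the connection matrices used in [14].

**Lemma 1.**

1. *For each step $C$, the map $[G]\mapsto[GC]$ is well defined and extends to a linear map on $M$.*
2. *If $G\in\mathcal G$ and $|G|>s$, then $G=G'C$ for a basic step $C$ and some $G'\in\mathcal G$ with $|G'|<|G|\le2|G'|$.*

*Proof.* (1) It suffices to find, for each basic step $C$ and each $K\in\mathcal K$, a graph $K'\in\mathcal K$ with $[GC](K)=[G](K')$ for all $G$. For $\mathrm{Join}(K_0)$, take $K_0\oplus K$. For $\mathrm{New}(a,I)$, join terminal $a$ of $K$ to the terminals in $I$, make it a non-terminal, and add an isolated terminal $a$.

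(2) Pad each bag with vertices of its parent bag, working from the root. Then contract equal neighboring bags and insert intermediate ones. Now all bags have size $s$, and neighboring bags differ by the exchange of one vertex. If the root has one child, this exchange is a New step. Otherwise, split off the child subtree with the fewest non-terminals as a Join step, leaving the edges between terminals in $G'$. ∎

We let linear maps act on the right, and identify a probability distribution on finitely many steps with the corresponding linear combination of maps.

**Lemma 2.** *If $P$ is not definable on the graphs of pathwidth (treewidth) at most $k$, then for some $s$ the space $M$ has infinite dimension in the path (tree) mode.*

*Proof.* Let $W$ be the class of graphs of width at most $k$. It has finitely many excluded minors, so it is definable and recognizable. By Theorem 2, $P\cap W$ is not recognizable. So for some $t$ there are $t$-terminal graphs $H_1,H_2,\dots$ that are pairwise inequivalent for $P\cap W$ and pairwise equivalent for $W$.

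If $K$ separates $H_i$ from $H_j$ for $P\cap W$, then both $H_i\oplus K$ and $H_j\oplus K$ are in $W$. Hence $H_i,H_j,K\in W$, and $K$ separates them for $P$. Consider the 0/1 matrix that records whether $H_i\oplus K\in P$, for $t$-terminal graphs $K\in W$. It has infinitely many different rows, and thus infinite rank. The rank stays infinite when we keep only the columns with a suitable fixed set of edges between terminals. Move these edges from the graphs $K$ to the graphs $H_i$.

Put $s=t+k+1$, and discard the finitely many $H_i$ with fewer than $s$ vertices. Add the terminals to all bags of decompositions of width at most $k$ of the original graphs. For $H_i$, enlarge the root bag to size $s$ with vertices from neighboring bags, contracting bags that it comes to contain, and make these vertices further terminals. To each $K$, add $s-t$ isolated terminals and a new root bag. The matrix is unchanged, and now $H_i\in\mathcal G$ and $K\in\mathcal K$. ∎

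### 2.4 The degree bound

We use two classical results; see also [11].

**Theorem 3.** *A rational function $F$ and all its first partial derivatives can be computed together with at most $3L(F)$ nonscalar operations* [6]. *If the generic fiber of a rational map from $\mathbb C^N$ to $\mathbb C^N$ consists of $D\ge1$ points, then computing the map takes at least $\log D$ nonscalar operations* [19].

A condition holds *generically* if it holds on a non-empty Zariski open set. Positive rational vectors are Zariski dense. So a generic condition on some coefficient vectors, if unaffected by scaling each of them, can be met by rational probability distributions.

We view a multilinear polynomial $f(p_1,\dots,p_m)$ as the form $y_1\cdots y_m\,f(x_1/y_1,\dots,x_m/y_m)$, so that it has a zero set in $(\mathbb P^1)^m$. The *$r$-fold mixture* of $f$ is

$$F_r=\sum_{j=0}^r q_j\,f(p^j),\qquad q_j=\theta_j\prod_{1\le i<j}(1-\theta_i)\ \ (j\ge1),\qquad q_0=1-\sum_{j\ge1}q_j .$$

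Here $p^0=0$, and the variables are $\theta_1,\dots,\theta_r$ and the entries of the $m$-tuples $p^1,\dots,p^r$.

**Lemma 3.** *If a family of multilinear polynomials has no common zero in $(\mathbb P^1)^m$, then some rational convex combination $f$ of finitely many of them satisfies, for all $r$,*

$$L(F_r)\ \ge\ \frac r3\,(\log m!-2m-4).$$

*Proof.* Take a finite subfamily with the same span, and let $f$ be a generic linear combination of it. Partition $(\mathbb P^1)^m$ into $3^m$ tori, according to whether each coordinate is $0$, $\infty$, or neither. By Bertini's theorem, no torus has a point where both $f$ and its differential along that torus vanish. Hence the forms $f,\ x_1\,\partial f/\partial x_1,\dots,x_m\,\partial f/\partial x_m$ have no common zero, and define a morphism $(\mathbb P^1)^m\to\mathbb P^m$.

All these forms have multidegree $(1,\dots,1)$, and $m$ divisors of this multidegree have intersection number $m!$. So the generic fiber has $m!$ points, and it avoids any given proper closed subset. Therefore the generic fiber of

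$$p\mapsto\bigl(p_i\,\partial_if(p)/f(p)\bigr)_{i\in[m]}$$

has $m!$ points. (This number is known as the maximum likelihood degree of a generically scaled Segre variety [4].) We may take $f$ to be a rational convex combination.

We have $\theta_j=q_j/(1-q_1-\dots-q_{j-1})$. So, as a function $F$ of $q_1,\dots,q_r$ and the $p^j$, the mixture has nonscalar cost at most $L(F_r)+r$. Its derivatives are

$$\partial F/\partial q_j=f(p^j)-f(0),\qquad \partial F/\partial p^j_i=q_j\,\partial_if(p^j).$$

From these, $r(2m+1)$ more nonscalar operations give all products $q_jf(p^j)$ and then all quotients $p^j_i\,\partial_if(p^j)/f(p^j)$. Together with $q_1,\dots,q_r$, the quotients form a map whose generic fiber has $(m!)^r$ points. By Theorem 3, $3(L(F_r)+r)+r(2m+1)\ge r\log m!$. ∎

### 2.5 From random steps to networks

Let $A_1,B_1,\dots,A_m,B_m$ be rational distributions on finitely many steps, all of the same type $R$. Put

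$$\Phi(p)=\bigl((1-p_1)A_1+p_1B_1\bigr)\cdots\bigl((1-p_m)A_m+p_mB_m\bigr).$$

**Lemma 4.**

1. *Fix $G\in\mathcal G$. Every rational convex combination of polynomials $([G]\Phi(p))(K)$, with $K\in\mathcal K$, is the polynomial of a template with $m$ unknowns whose moral treewidth is bounded in terms of $s$.*
2. *In the path mode, let $\Delta$ be a finite set of steps of type $R$ that supports all $A_i$ and $B_i$, and let $\gamma\in\Delta$. Let $f$ be a rational convex combination of polynomials $([G]\Phi(p)\gamma)(K)$, with $(G,K)\in\mathcal G\times\mathcal K$. Then $F_r$ is the polynomial of a template with moral pathwidth at most $c$ and at most $n_0+cmr$ variables. Here $c$ depends only on $s$ and $\Delta$, and $n_0$ does not depend on $r$.*

*Proof.* Each visible variable will copy the value of one hidden parent, its *switch*, and ignore its other parents. Hidden variables will have at most two parents, all hidden. It is enough to bound the width of the underlying undirected graph. Indeed, if that width is $w$, the edges between visible variables have an acyclic orientation with in-degrees at most $w$. Adding to each bag the parents of its members then gives a decomposition of the moral graph of bounded width.

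*Selectors.* To choose one of $\ell$ alternatives when a hidden variable $a_0$ is true, take hidden variables $z_1,\dots,z_\ell$ without parents, with $z_\ell$ always true. Set $w_i=a_{i-1}\wedge z_i$ and $a_i=a_{i-1}\wedge\neg z_i$. If $a_0$ is true, exactly one $w_i$ is true, with any desired distribution. Otherwise none is. The outermost selectors use a variable that is always true as $a_0$, and we put it in all bags.

Suppose the $w_i$ control pairwise non-adjacent parts of width at most $w$. Concatenate their decompositions, adding $a_{i-1},z_i,w_i,a_i$ to all bags of the $i$th. The width is at most $w+4$, whatever $\ell$ is.

*Layers.* A random step of type $R$ is represented by a *layer*. Call two of its alternatives similar if they add the same edges among the old and new terminals. One selector chooses a similarity class, and a second chooses a member of the class. The class switches on one shared copy of the $|R|$ new terminals, called *ports*. The member switches on a private copy of its other new vertices. The number of ports of a layer is bounded in terms of $s$. For the $i$th factor of $\Phi$, the layer starts with one more selector, which chooses $B_i$ with probability $p_i$ and $A_i$ otherwise. A random member of $\mathcal G$ is represented in the same way, with all its terminals as ports. A random member of $\mathcal K$ has only private vertices, its non-terminals.

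An edge that should end in old terminal $a$ is drawn to every *candidate* for that terminal. If $a\notin R$, the candidates are the ports numbered $a$ of the initial graph. If $a\in R$, they are the ports numbered $a$ of the layers that can come immediately before, or of the initial graph if there is no such layer. Since all steps have type $R$, exactly one candidate is true whenever the edge is needed, and it is the actual terminal. So the true subgraph is the graph obtained by applying the chosen steps.

(1) Take $G$, then $m$ layers, then a random $K$. Put the terminals of $G$ in all bags. Form a path of bags, each holding the ports of two consecutive layers. The rest of each layer, of $G$, and of the random $K$ has bounded treewidth, by the bound for selectors. Attach its decomposition to the appropriate bag of the path, after adding the contents of that bag throughout.

(2) Choose the pair $(G,K)$ jointly, grouping the pairs by the edges among the terminals of $G$. A selector with unknown probabilities $\theta_j$ chooses one of $r+1$ chains of $m$ layers, with chain $0$ as its last alternative. Chain $j$ uses the probabilities $p^j$. All chains are followed by the same copy of $\gamma$, which is always on, and then by $K$. The polynomial is $F_r$, and the number of variables is as stated.

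Put the ports of $G$ and the vertices of $\gamma$ in all bags. Two non-adjacent parts remain. One consists of the two levels of selectors for $(G,K)$, whose private parts have pathwidth less than $s$. The other consists of the selector for the chains, and each chain is a sequence of layers of bounded size in which only consecutive layers are adjacent. Both parts have bounded pathwidth. ∎

## 3 Main results

We first prove the converse of Theorem 1 for pathwidth.

**Theorem 4.** *For every graph property $P$, the following are equivalent in the model of Section 2.1.*

1. *For each $k$, $P$ is definable on the graphs of pathwidth at most $k$.*
2. *For each $k$, $\Pr(P)$ can be computed in linear time on networks of moral pathwidth at most $k$.*
3. *For each $k$, templates with $n$ variables and moral pathwidth at most $k$ have nonscalar cost $O(n)$.*

*If they fail, then for some $k$ the largest nonscalar cost of a template with at most $n$ variables and moral pathwidth at most $k$ is $\omega(n)$.*

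*Proof.* Theorem 1 gives (1)⇒(2), and Section 2.1 gives (2)⇒(3). Suppose (1) fails. By Lemma 2, we can fix $s$ such that $M$ has infinite dimension in the path mode. Lemma 4 needs steps of one type. We obtain them by an induction of the kind used for locally finite semigroups [10].

*Claim.* There is a finite set $\Gamma$ of steps of one type that generates an infinite dimensional algebra $\mathcal B$ of linear maps on $M$.

*Proof.* For $R\subseteq[s]$, let $\mathcal A_R$ be the span of the steps whose type is contained in $R$, including the empty step. By Lemma 1, $M$ is generated under $\mathcal A_{[s]}$ by the finitely many rows of graphs with $s$ vertices. So $\mathcal A_{[s]}$ has infinite dimension. Take a minimal $R$ for which $\mathcal A_R$ has infinite dimension. Then $R\neq\emptyset$, and $U=\sum_{a\in R}\mathcal A_{R\setminus\{a\}}$ has finite dimension.

Call a step *primitive* if it has type $R$ and no proper prefix of it has type $R$. Such a step is an element of $U$ followed by one of finitely many basic steps. So a finite set $\Gamma$ of primitive steps spans all of them. Every step with type contained in $R$ is a sequence of primitive steps followed by an element of $U$. Hence $\mathcal A_R$ is spanned by $\mathcal BU$, where $\mathcal B$ is generated by $\Gamma$ and the identity. Thus $\mathcal B$ has infinite dimension. ∎

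The set $\Gamma$ is now fixed. Let $m\ge1$ be arbitrary, and let $\Gamma^2$ be the set of products of two members of $\Gamma$.

*Claim.* There are $\gamma\in\Gamma$ and rational distributions $A_i$ on $\Gamma$ and $B_i$ on $\Gamma^2$ such that

$$(\alpha_1A_1+\beta_1B_1)\cdots(\alpha_mA_m+\beta_mB_m)\,\gamma\ \ne\ 0 \tag{1}$$

for all choices of $(\alpha_i,\beta_i)\in\mathbb C^2\setminus\{0\}$.

*Proof.* Let $\mathcal B_\ell$ be the span of the products of at most $\ell$ members of $\Gamma$. If $\mathcal B_{\ell+1}=\mathcal B_\ell$, then $\mathcal B=\mathcal B_\ell$, which is impossible. So some word $w$ of length $2m+1$ over $\Gamma$ is not in $\mathcal B_{2m}$. For each $\ell\ge1$, its suffix of length $\ell$ is then not in $\mathcal B_{\ell-1}$. Let $\gamma$ be the last letter of $w$.

For $J\subseteq[m]$, let $\Pi_J=D_1\cdots D_m\gamma$, where $D_i=B_i$ if $i\in J$ and $D_i=A_i$ otherwise. Then $\Pi_J\in\mathcal B_{m+|J|+1}$. The condition $\Pi_J\notin\mathcal B_{m+|J|}$ is open in the coefficients of the $A_i$ and $B_i$. It can be satisfied, by cutting the suffix of $w$ of length $m+|J|+1$ into pieces of the right lengths. So we can choose rational distributions that satisfy all $2^m$ conditions at once.

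Given the $\alpha_i$ and $\beta_i$, let $J=\{i:\beta_i\ne0\}$. The product in (1) is a combination of the $\Pi_{J'}$ with $J'\subseteq J$, in which $\Pi_J$ has a non-zero coefficient. All other terms lie in $\mathcal B_{m+|J|}$, so the product is not zero. ∎

At a point $((x_i:y_i))_i$ of $(\mathbb P^1)^m$, the homogenization of $\Phi(p)\gamma$ is the product (1) with $\alpha_i=y_i-x_i$ and $\beta_i=x_i$. A non-zero map on $M$ sends some row to a non-zero function on $\mathcal K$. So the polynomials $([G]\Phi(p)\gamma)(K)$ have no common zero in $(\mathbb P^1)^m$.

Apply Lemma 3, and then Lemma 4(2) with $\Delta=\Gamma\cup\Gamma^2$. For every $r$ we obtain a template with moral pathwidth at most $c$, at most $n_0+cmr$ variables, and nonscalar cost at least $r(\log m!-2m-4)/3$. The constant $c$ does not depend on $m$. Let $\lambda(n)$ be the largest nonscalar cost of a template with at most $n$ variables and moral pathwidth at most $c$. Taking $r=\lfloor(n-n_0)/(cm)\rfloor$ gives

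$$\liminf_{n\to\infty}\frac{\lambda(n)}n\ \ge\ \frac{\log m!-2m-4}{3cm}.$$

This holds for every $m$, and the right side is unbounded. ∎

For treewidth, we measure the cost by the number of unknowns. This describes a network that is compiled once, and then evaluated for changing values of a few of its probabilities. Every template with $m$ unknowns has cost $O(2^m)$.

**Theorem 5.** *Let $P$ be a graph property.*

1. *If $P$ is definable on the graphs of treewidth at most $k$, then templates of moral treewidth at most $k$ with $m$ unknowns have cost $O(m)$, whatever their number of variables.*
2. *If for some $k$ it is not, then there is a $k'$ such that, for every $m\ge2$, some template of moral treewidth at most $k'$ with $m$ unknowns has cost at least $2^{m-1}$.*

*Proof.* (1) The algorithm of [7] computes a table of bounded size at each node of a parse tree. The table of a node is linear in the table of each child. Each unknown enters at one leaf, whose table is affine in it. Subtrees without such a leaf have constant tables. What remains has at most $m$ leaves, so it consists of $O(m)$ branching nodes and $O(m)$ paths. Each path acts as a constant matrix of bounded size.

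(2) By Lemma 2, fix $s$ such that $M$ has infinite dimension in the tree mode.

*Claim.* There are a type $R$ and a proper subspace $Z$ of $M$ with the following properties. The span $\mathcal A$ of the steps of type exactly $R$ maps $Z$ into itself, and $y\mathcal A$ has infinite dimension for every non-zero $y\in M/Z$.

*Proof.* Call $G\in\mathcal G$ *minimal* if $[G]$ is not a combination of rows of graphs with fewer vertices. Up to isomorphism there are infinitely many minimal graphs. If $G'C$ is minimal then so is $G'$, since $C$ adds the same number of vertices to every graph. So Lemma 1(2) arranges the minimal graphs in a forest with finitely many roots, in which each node has finitely many children. König's lemma gives minimal graphs $G_0,G_1,\dots$ of increasing size with $G_i=G_{i-1}C_i$.

Let $R$ be the set of numbers that occur in the types of infinitely many $C_i$. After dropping an initial segment and merging consecutive steps, every $C_i$ has type $R$.

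Call a vector *good with index $i$* if it is a non-zero multiple of $[G_i]$ plus a combination of rows of smaller graphs. Good vectors are non-zero. If $z$ is good with index $i$ and $j>i$, then $z_j=zC_{i+1}\cdots C_j$ is good with index $j$. Hence every non-trivial combination of the $z_j$ is good.

By Zorn's lemma, there is a maximal $\mathcal A$-invariant subspace $Z$ without good vectors. It does not contain $[G_0]$. Let $y\in M\setminus Z$. As $\mathcal A$ is closed under products, $Z+\mathbb Cy+y\mathcal A$ is invariant. So it contains a good vector $z$, and with it all the $z_j$. These are linearly independent modulo $Z$. ∎

The next claim is a form of a lemma of Amitsur [5]; we include a proof.

*Claim.* For each subspace $Y\subseteq M/Z$ of finite dimension $d\ge1$, there are rational distributions $A$ and $B$ on finitely many steps of type $R$ with $\dim(YA+YB)=2d$.

*Proof.* Enumerate the steps of type $R$, and let $\mathcal A^{(\ell)}$ be the span of the first $\ell$. The sets $\{y:\dim y\mathcal A^{(\ell)}<2d\}$ form a descending chain of closed subsets of the projective space of $Y$. Their intersection is empty, so one of them is empty. Fix that $\ell$.

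For each non-zero pair $(y,y')\in Y^2$, the equation $yA+y'B=0$ imposes at least $2d$ independent linear conditions on the $2\ell$ coefficients of $A$ and $B$. Up to scaling, the pairs form a variety of dimension $2d-1$. So generic $A$ and $B$ satisfy none of these equations. ∎

Take $G\in\mathcal G$ with $[G]\notin Z$, and apply the claim $m$ times, starting with the line spanned by $[G]$. We obtain distributions $A_i,B_i$ for which the $2^m$ vectors $[G]D_1\cdots D_m$, with $D_i\in\{A_i,B_i\}$, are linearly independent. These vectors are the values of $[G]\Phi(p)$ on $\{0,1\}^m$. Hence we can choose $2^m$ graphs $K$ for which the polynomials $([G]\Phi(p))(K)$ are linearly independent. Their rational convex combinations are Zariski dense in an affine space of dimension $2^m-1$. By Lemma 4(1), each combination is the polynomial of a template whose moral treewidth is bounded in terms of $s$.

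We finish with a standard dimension count. Programs with fewer than $2^{m-1}$ operations have finitely many shapes, each with at most $2^m-2$ constants. For a fixed shape, the pairs consisting of valid constants and a multilinear polynomial that they compute form a constructible set, in which the constants determine the polynomial. So all multilinear polynomials of cost less than $2^{m-1}$ lie in a closed set of dimension at most $2^m-2$. One of our combinations lies outside it. ∎

## 4 Extensions

### 4.1 Linear cost without definability

The change of measure between Theorems 4 and 5 is needed: conditions (1) and (3) of Theorem 4 are not equivalent for treewidth. A *perfect binary tree* is the underlying graph of a rooted tree in which all inner vertices have two children and all leaves have the same depth.

**Proposition 1.** *The property of being a perfect binary tree is not definable on forests. For each $k$, its templates with $n$ variables and moral treewidth at most $k$ have cost $O(n)$.*

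*Proof.* Let $H_h$ be the perfect tree of height $h$ with a pendant terminal attached to its root. Then $H_h\oplus H_{h'}$ is perfect exactly when $h=h'$. Being a forest is definable, so Theorem 2 gives the first statement.

Call a terminal graph $H$ *live* if $T=H\oplus K$ is a perfect binary tree for some $K$.

*Claim.* For fixed $t$, the number of isomorphism types of live graphs with at most $t$ terminals and at most $\nu$ vertices is polylogarithmic in $\nu$.

*Proof.* Removing the terminals from $H$ leaves at most $3t+1$ components. Each such component $Q$ is also a component of $T$ minus the terminals. Let its top vertex $u$ have height $g$ in $T$. If $Q$ has no downward path of length $t$ from $u$, it has bounded size. Otherwise, the end of such a path and the $t$ siblings along it are roots of $t+1$ disjoint subtrees of $T$ of height at least $g-t$. One of these has no terminal and so lies in $Q$. Thus $g\le t+\log\nu$.

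In this case, $Q$ and its edges to the terminals are determined by $g$, the names of the adjacent terminals above and below $Q$, and the depths below $u$ of the lower ones and of their pairwise lowest common ancestors. This is a bounded list of numbers of size $O(\log\nu)$. ∎

Take a tree decomposition of the moral graph with width at most $k$, $O(n)$ nodes and maximum degree three. Assign each conditional probability table to a bag that contains its variables. A *cluster* is a connected set of nodes left by at most four tree edges. Its *boundary* consists of the at most $4(k+1)$ variables that occur in bags both inside and outside it.

Consider an assignment to the variables in the bags of a cluster. Its *state* consists of the boundary values and the isomorphism type of its true subgraph, with the true visible boundary variables as terminals. For each live state, store the sum, over the assignments with that state, of the product of the tables assigned to the cluster. When two adjacent clusters are merged, their states determine the new state, and it is live only if both are. By the claim, a merge that produces $\mu$ nodes costs a number of operations polylogarithmic in $\mu$. The values stored for the whole tree give $\Pr(P)$.

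Let a cluster have $\mu\ge2$ nodes and at most three leaving edges. Cut an edge so that both parts have at most $3\mu/4$ nodes. If a part has four leaving edges, cut it at an edge that separates two of these from the other two. So the cluster is assembled by at most three merges from clusters with at most three leaving edges and sizes $\mu_i\le3\mu/4$. For some constant $c$, the cost $\tau$ satisfies $\tau(1)\le c$ and

$$\tau(\mu)\le\sum_i\tau(\mu_i)+c\sqrt\mu .$$

Since $\sum_i\sqrt{\mu_i}\ge\mu/\sqrt{3\mu/4}\ge\frac87\sqrt\mu$, induction gives $\tau(\mu)\le8c\mu-7c\sqrt\mu$. ∎

### 4.2 A gap theorem for words

In a *word network*, the visible variables induce a directed path and are labeled with letters of a finite alphabet $\Sigma$. An assignment yields the word spelled by the true visible variables. For a language $\Lambda\subseteq\Sigma^*$, we ask for the probability that this word is in $\Lambda$.

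**Theorem 6.** *If $\Lambda$ is regular, its probability can be computed in linear time on word networks of bounded moral treewidth. Otherwise there are $k$ and $\varepsilon>0$ such that, for infinitely many $n$, some word template with $n$ variables and moral pathwidth at most $k$ has nonscalar cost at least $\varepsilon n\log n$.*

*Proof.* Regular languages are definable, so the first statement follows from [7]. Let $\Lambda$ be non-regular, and let $S$ be its indicator function, extended linearly to combinations of words. Write $y\equiv_d y'$ if $S(uyv)=S(uy'v)$ for all words $u,v$ with $|u|+|v|\le d$. Call a word $w$ *$d$-irreducible* if $w\not\equiv_d y$ for all combinations $y$ of shorter words. The next argument adapts Massey's lemma on shift register lengths [18].

*Claim.* There are arbitrarily long words $w$ that are $2|w|$-irreducible.

*Proof.* Fix $j\ge1$, and suppose that no word $w$ of length $j$ is $d$-irreducible for any $d$. The combinations $y\equiv_d w$ of shorter words then form a descending chain of non-empty affine spaces of finite dimension, so one $y$ works for all $d$. Thus every word reduces, in all contexts, to a combination of words of length less than $j$. The 0/1 matrix $(S(uv))_{u,v}$ then has finite rank and finitely many different rows, so $\Lambda$ is regular, a contradiction.

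So take $w$ of length $j$ and the least $d$ for which it is $d$-irreducible. If $d\le2j$, then $w$ is as required. Otherwise, there is a combination $y$ of shorter words such that $\delta=w-y$ satisfies $\delta\equiv_{d-1}0$, and $S(u\delta v)\ne0$ for some $u,v$ with $|u|+|v|=d$. By symmetry, assume $|v|\ge|u|$, so that $|v|>j$. We have $S(u\delta v')=0$ for every word $v'$ shorter than $v$. Hence $v$ is $(|u|+j)$-irreducible, and $|u|+j\le2|v|$. ∎

Take such a word, and let $m$ be its length. All its suffixes, including the empty one, are $3m$-irreducible. So for generic distributions $B_i$ on $\Sigma$ and every $J\subseteq[m]$, the ordered product $\prod_{i\in J}B_i$ is not $\equiv_{3m}$ to a combination of words shorter than $|J|$. Choose such rational $B_i$, and form $\Phi(p)$ with each $A_i$ the empty word. As in the proof of (1), comparing the longest terms shows that the polynomials $S(u\Phi(p)v)$ with $|u|+|v|\le3m$ have no common zero in $(\mathbb P^1)^m$.

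There are too many of these polynomials, and we replace them by $m+1$ others. Let $U$ and $V$ each be a random word made of $3m$ independent positions, where a position holds a letter or is empty. Every pair $(u,v)$ above is a special case. So, at a fixed point of $(\mathbb P^1)^m$, the value of $S(U\Phi V)$ is a non-zero polynomial function of the distributions of the positions. We can therefore choose rational distributions that make it non-zero on any given finite set of points.

Choose $(U_0,V_0),\dots,(U_m,V_m)$ in turn, each non-zero at one point of every irreducible component of the common zero set of its predecessors. Each choice lowers the dimension of this set, so it ends up empty. Apply Lemma 3 to these $m+1$ polynomials, with $r=m$. The mixture has nonscalar cost $\Omega(m^2\log m)$.

To realize the mixture, give each position $|\Sigma|$ visible variables and a selector. Arrange the positions in the order $U_0,\dots,U_m$, then the $m+1$ chains for $\Phi(p^j)$, then $V_m,\dots,V_0$. One selector activates a pair $(U_i,V_i)$, and another activates a chain. A path decomposition of bounded width runs simultaneously forwards through $U_i$ and backwards through $V_i$, for $i=0,\dots,m$. It then runs through the chains, keeping the first variable of $V_m$ in its bags. The template has $\Theta(m^2)$ variables. ∎

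The bound is tight for nonscalar cost. Consider the words with more $a$'s than $b$'s, and use the clusters of Section 4.1. For each assignment to the boundary, store a Laurent polynomial whose exponents record the difference of the two counts. A merge that produces $\mu$ nodes multiplies a bounded number of polynomials with exponents of size $O(\mu)$, which takes $O(\mu)$ nonscalar operations by interpolation. The recursion has depth $O(\log n)$, so the total is $O(n\log n)$.

## 5 Conclusions

**Examples** By Theorem 4, any proof that a property is not definable on graphs of some bounded pathwidth now gives a superlinear lower bound for exact inference. This applies, for instance, to the following questions about the true subgraph.

- Is its number of vertices prime?
- Does it have two components of the same size?
- Does it have a non-trivial automorphism?

In each case there are infinitely many inequivalent graphs without terminals. One can use edgeless graphs, paths, and subdivided stars with three legs of lengths $1$, $2$ and $i\ge3$, respectively.

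**Size considerations** Our lower bounds count arithmetic operations in exact computations, and say nothing about approximation or bit complexity. The hard templates use generic rational table entries, which we do not construct explicitly. In Theorem 5 their number of variables can be very large compared with $m$.

**Final conclusions** For properties of the true subgraph, the logic in Bodlaender's theorem cannot be enlarged on bounded pathwidth without losing linear time. On bounded treewidth, it describes exactly the properties whose cost is subexponential in the number of unknown probabilities. Three questions remain.

- Do Theorems 4 and 5 hold for networks without hidden variables?
- How slowly can the superlinear cost in Theorem 4 grow?
- Which properties, besides the definable ones and that of Proposition 1, have cost linear in the size of the network on bounded treewidth?
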